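# Stability of a nondegenerate optimal basis: a test exponential only in the number of uncertain equations

Claude

*Autonomous unpublished manuscript*

Rohn showed that a basis of a linear program with $m$ constraints and $n$ variables stays optimal and nondegenerate under independent interval variations of the data if and only if it does so for $2^{2m}$ particular programs. We prove that $O(2^kmn)$ of these programs, selected by ratio tests in $O(2^km^2n^2)$ arithmetic operations, are enough. Here $k\le m$ counts only constraints with uncertain coefficients whose dual variable has no fixed nonzero sign. If the optimal solution is also required to be unique, inequality constraints do not contribute to $k$. For rational data, with or without uniqueness, a second test takes time exponential only in the number of equations with uncertain coefficients. For $n>m$, a test set placed independently of the data needs $2^{2m}$ members. The base 2 in our bounds is optimal under the strong exponential time hypothesis.

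*Keywords:* interval linear program; basis stability; pivoting; parameterized complexity

## Introduction

We study the linear programming (LP) problems

$$\max\{c^{\mathsf T}x;\ Ax=b,\ x\ge 0\} \tag{1}$$

whose data range over the box

$$|A-A^0|\le\Delta,\qquad |b-b^0|\le\beta,\qquad |c-c^0|\le\gamma. \tag{2}$$

The matrices are of size $m\times n$, $m\le n$, and absolute values and inequalities are taken entrywise. We fix a set $B$ of $m$ columns, numbered so that $B=\{1,\dots,m\}$. The following notion is taken from Rohn [10].

**Definition.** The family (1), (2) is *$B$-stable* if every member has a nondegenerate basic optimal solution with basis $B$. It is *strongly $B$-stable* if no member has any other optimal solution.

Throughout, expressions in square brackets give the version of a statement for strong stability.

The cost of testing these properties will depend on the kinds of constraints present. Write $A_j$ for the $j$th column of $A$, $e_i$ for a unit vector and $e$ for the vector of ones. Column $j$ is a *slack* of row $i$ if $A_j^0=\omega e_i$ with $\omega\ne0$, $\Delta_j=0$ and $c_j^0=\gamma_j=0$. Rows with a slack represent inequality constraints. Row $i$ is *exact* if the $i$th row of $\Delta$ is zero; $\beta_i$ may still be positive. A row that is not exact and has no slack is an *uncertain equation*.

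Rohn [10] reduced [strong] $B$-stability to $2^{2m}$ members of the family. His proof uses at most $2^{m+1}$ of them, but identifies these through $2^m$ linear complementarity problems. Sufficient conditions were given by Koníčková [4] and Hladík [1]. The best exact test known to us is also in [1]. It treats nonsingularity, feasibility and optimality separately, the last by auxiliary LP problems in up to $2^m$ orthants. For a different question, whether a given point is optimal for some choice of the data, Rada, Hladík and Garajová [8] obtained a bound exponential only in the number of equations.

Theorem 1 below reduces Rohn's test to $O(2^kmn)$ of his problems, where $k\le m$, and needs no LP solver. For strong stability, $k$ is at most the number of uncertain equations. Thus a program with inequality constraints only, such as the diet problem, is tested for strong stability in $O(m^2n^2)$ operations even if all its original data are uncertain. Theorem 2 uses an LP solver to lower the exponent further for rational data. It shows that both kinds of stability are decidable in polynomial time when the number of uncertain equations is fixed. Theorem 3 gives the lower bounds.

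Two earlier ideas are used. The connectedness arguments and the orthant search come from Jansson [3]. The rule for changing signs is the $n$-step pivoting method of Pang and Chandrasekaran [6], applied to sign accord problems of the kind studied in [9]. That method needs a guiding vector whose transforms have known signs. The new point in Theorem 1 is that the dual solutions can guide the test of primal feasibility while the primal solutions guide the test of optimality, although neither property is known beforehand.

## Auxiliary results

Let $Y=\{-1,1\}^m$ and let $T_y$ be the diagonal matrix with diagonal $y$. The subscript $B$ selects basic columns or entries. For $y,z\in Y$, extend $z$ by ones to $\bar z\in\mathbb R^n$ and put

$$A_{yz}=A^0-T_y\Delta T_{\bar z},\qquad b_y=b^0+T_y\beta,\qquad c_z=c^0+T_{\bar z}\gamma .$$

Rohn's test problems are

$$P(y,z):\qquad \max\{c_z^{\mathsf T}x;\ A_{yz}x=b_y,\ x\ge0\}. \tag{3}$$

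We need three propositions. The first is quoted.

**Proposition 1** ([10], parts (i) and (ii) of the proof of the Theorem). *Suppose that for every $y\in Y$ the matrix $(A_{ye})_B$ is nonsingular and $(A_{ye})_B^{-1}b_y>0$. Then $A_B$ is nonsingular and $A_B^{-1}b>0$ for all data satisfying* (2).

The second is the method of [6], with its hypothesis imposed only at the points actually visited.

Let $J\subseteq\{1,\dots,m\}$, $\sigma\in\{-1,1\}^J$ and $h,a\in\mathbb R^m$. Let $M(s)$, $s\in\{-1,1\}^J$, be $m\times m$ matrices such that reversing $s_i$ affects only the $i$th column. Put $u(s)=M(s)^{-1}h$ and $d(s)=M(s)^{-1}a$. The *walk with guide $h$ and target $a$* starts at $s=\sigma$ and repeats the following step as long as possible: among the $i\in J$ with $s_i=\sigma_i$ and $\sigma_id_i(s)>0$, choose one maximizing $d_i(s)/u_i(s)$, and reverse $s_i$.

**Proposition 2** (cf. [6]). *Suppose that at each $s$ visited, $M(s)$ is nonsingular and $\sigma_iu_i(s)>0$ for all $i\in J$. Then the walk stops after at most $|J|$ steps, and at its end $s_id_i(s)\le0$ for all $i\in J$.*

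**Proof.** No index is reversed twice, which bounds the number of steps. Put $\rho_i=d_i/u_i$. We claim that at each $s$ visited there is a $\tau\ge0$ such that $\rho_l\le\tau$ for unreversed $l\in J$ and $\rho_l\ge\tau$ for reversed $l$. At the start any large $\tau$ will do.

Let a step reverse $s_i$ and lead to $s'$. Then $0<\rho_i\le\tau$, and $\rho_i$ is the largest ratio of an unreversed index, so we may replace $\tau$ by $\rho_i$. The vector $v=d(s)-\tau u(s)$ solves $M(s)v=a-\tau h$ and has $v_i=0$. Hence it also solves $M(s')v=a-\tau h$, that is, $v=d(s')-\tau u(s')$. At both $s$ and $s'$, the sign of $\rho_l-\tau$ is that of $\sigma_lv_l$. The claim therefore holds at $s'$.

At the end, unreversed indices satisfy $\sigma_id_i\le0$ by the stopping rule. Reversed ones satisfy $\sigma_id_i\ge0$ because $\rho_i\ge0$. □

The third proposition is needed only for Theorem 2. It modifies Jansson's search [3] so that components which vanish without changing sign cause no branching. We use the Oettli–Prager theorem [5]: a vector $\xi$ solves $M\xi=v$ for some $|M-M^0|\le R$, $|v-v^0|\le\nu$ if and only if $|M^0\xi-v^0|\le R|\xi|+\nu$.

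**Proposition 3.** *Consider a box $|M-M^0|\le R$, $|v-v^0|\le\nu$, $|u-u^0|\le\eta$ in which all the $m\times m$ matrices $M$ are nonsingular, and a number $\alpha$. Let these data be rational, of total length $L$. Put $\xi=M^{-1}v$. Call an index $l$ relevant if $R_l\ne0$ or $\eta_l\ne0$, and critical if it is relevant and $\xi_l$ takes both positive and negative values on the box.*

*There is an algorithm deciding whether $u^{\mathsf T}\xi\ge\alpha$ $[>\alpha]$ on the whole box. It finds critical indices one at a time, and after finding $r\ge0$ of them it finds another or stops within time $2^r\operatorname{poly}(L)$.*

**Proof.** The determinant $\delta=\det M$ has constant sign. By Cramer's rule, $\delta\xi_l$ and $\delta(u^{\mathsf T}\xi-\alpha)$ are affine in each entry of $(M,v,u)$ separately. Any value of such a function is a convex combination of its values at the vertices, with all weights positive at a relatively interior point. Consequently:

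(a) if $u^{\mathsf T}\xi\ge\alpha$ at all vertices, then this holds on the box;

(b) if $\xi_l$ vanishes at a relatively interior point but not identically, then it takes both signs.

The vertex values of $u^{\mathsf T}\xi-\alpha$ have polynomial length. By (a), the strict question thus reduces to the nonstrict one on increasing $\alpha$ by a suitable $2^{-\operatorname{poly}(L)}$. We treat the latter.

First we shrink the box. On the segment from the center to a vertex, parametrized by $[0,1]$, the function $\delta(u^{\mathsf T}\xi-\alpha)$ is a polynomial $f$ of degree at most $m+1$. Expansion of the determinant gives one computable bound $H=2^{\operatorname{poly}(L)}$, valid for all vertices, such that the absolute values of the coefficients of $f$ sum to at most $H$, and $|f(1)|\ge1/H$ unless $f(1)=0$. Put $\lambda=1-1/(2(m+1)H^2)$. Then $|f(1)-f(\lambda)|\le1/(2H)$, so a violation at $1$ persists at $\lambda$. By (a), it suffices to test the *shrunk box*, whose radii are multiplied by $\lambda$. It lies in the relative interior of the original box.

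Let $\xi^0=(M^0)^{-1}v^0$. We maintain a partition of the relevant indices into sets $K$, $J$, $O$. Initially $K$ is empty, $J$ consists of those with $\xi_l^0\neq0$, and $O$ of the rest. The *reduced box* is obtained from the shrunk box by fixing the columns $M_l$, $l\in O$, at their centers. For $w\in\{-1,1\}^K$ put $s_K=w$, $s_J=\operatorname{sgn}\xi^0_J$, $s_l=0$ otherwise, and

$$X_w=\{\xi;\ |M^0\xi-v^0|\le\lambda(RT_s\xi+\nu),\ T_s\xi\ge0\}.$$

By the Oettli–Prager theorem, the union $X$ of these polytopes consists of the solutions over the reduced box that satisfy $s_l\xi_l\ge0$ for $l\in J$.

Using $O(2^{|K|}m)$ LP problems, look for a point of $X$ with $\xi_l=0$ for some $l\in J$, or with $\xi_l\ne0$ for some $l\in O$. If there is one, then $l$ is critical by (b). Move it to $K$ and repeat.

If there is none, then $X$ is both closed and open in the solution set of the reduced box. That set is connected and $\xi^0\in X$, so it equals $X$. All its points have $\xi_O=0$, so varying the columns in $O$ changes no solution. Hence $X$ is also the solution set of the shrunk box. The minimum of $u^{\mathsf T}\xi$ over that box is now found by minimizing $(u^0-\lambda T_s\eta)^{\mathsf T}\xi$ over each nonempty $X_w$. □

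## Main results

For a problem (1) with $A_B$ nonsingular, we write from now on

$$x=A_B^{-1}b,\qquad p=(A_B^{\mathsf T})^{-1}c_B,\qquad r_j=p^{\mathsf T}A_j-c_j\quad(j>m).$$

Call the problem *good* if $A_B$ is nonsingular, $x>0$, and $r_j\ge0$ $[r_j>0]$ for all $j>m$. This is the usual criterion for a [unique] nondegenerate basic optimal solution with basis $B$. Thus [strong] $B$-stability means that all members of the family are good.

A row is *passive* if it is exact or has a slack in $B$. In the latter case $p_i=0$ for all data. The other rows are *active*. An active row $i$ is *signed* if $p_i>0$ in all good problems (3), or $p_i<0$ in all of them. Let $k$ be the number of active rows that are not signed.

**Theorem 1.** *The procedure given below examines at most*

$$2^{k+1}(m+1)(m+n+1)$$

*of the problems* (3), *using $O(2^km^2n^2)$ arithmetic operations and comparisons. The family* (1), (2) *is* [*strongly*] *$B$-stable if and only if all examined problems are good. For strong stability, $k$ is at most the number of uncertain equations.*

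**Comment.** The procedure is given neither $k$ nor the signed rows, and it does not assume that the matrices $A_B$ are nonsingular. Even for $k=m$, the exponential factor is the square root of that in [10].

**Procedure.** Examine $P(e,e)$. If this or any later problem is not good, stop and report instability. Otherwise take the vector $p$ of $P(e,e)$. Let $K$ consist of the active rows with $p_i=0$, let $J$ consist of the other active rows, and put $\sigma_i=\operatorname{sgn}p_i$ for $i\in J$. A *round* consists of the following walks for every $w\in\{-1,1\}^K$.

*Row walks.* There is one for each $g\in\{e_1,\dots,e_m,-e\}$, and it visits problems $P(y,e)$. Put $y_K=w$, and $y_i=1$ in exact rows. If a nonexact row $i$ has a basic slack $A^0_l=\omega e_i$, then every solution of $A_B^{\mathsf T}q=g$ has $q_i=g_l/\omega$; choose $y_i$ so that $y_iq_i\le0$. Run the walk in $s=y_J$ from $\sigma$, with matrices $(A_{ye})_B^{\mathsf T}$, guide $(c_e)_B$ and target $g$. Let $q$ be its final vector $d$. Reset the signs of the exact rows so that $y_iq_i\le0$ there, which does not change the matrix. The resulting $P(y,e)$ is the last problem of this walk.

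*Column walks.* Let $y=y^w$ be given by $y_K=w$, $y_J=\sigma$, and $y_i=1$ in passive rows. For each of the targets

$$a=\sigma_ie_i\quad(i\in J),\qquad a=A_j^0-T_y\Delta_j\quad(j>m),$$

run the walk in all $m$ signs $s=z$, starting from $e$, with matrices $(A_{yz})_B$ and guide $b_y$. It visits problems $P(y,z)$.

Every problem is examined as soon as it is reached. If it is good but $\sigma_ip_i\le0$ for some $i\in J$, move $i$ from $J$ to $K$, abandon the round and start a new one. If a round is completed, report stability.

**Proof of Theorem 1.** A problem that is not good disproves stability. Suppose, then, that a round is completed. We show that, for all data in (2), (i) $A_B$ is nonsingular and $x>0$, and (ii) $r_j\ge0$ $[>0]$ for $j>m$. In (iii) we prove the bounds.

The vector $u$ of Proposition 2 is $p$ in a row walk and $x$ in a column walk. The examinations therefore verify the hypothesis of that proposition for every walk of the completed round. Hence each row walk ends with

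$$(A_{ye})_B^{\mathsf T}q=g,\qquad y_K=w,\qquad y_iq_i\le0\quad(i\notin K), \tag{4}$$

and each column walk ends with

$$(A_{yz})_Bd=a,\qquad T_zd=-|d|. \tag{5}$$

(i) Fix $y'\in Y$ and put $w=y'_K$. Let $y^0$ be the initial sign vector of some row walk for $w$. For $t\in[0,1]$ put $y(t)=(1-t)y^0+ty'$, and consider the linear system

$$A_B^0x-b^0=T_{y(t)}(\Delta_Bx+\beta). \tag{6}$$

When $y(t)=y\in Y$, this is $(A_{ye})_Bx=b_y$.

Let $x\ge0$ solve (6). Take $y,q$ from (4) for $w$ and any of the targets $g$, and let $x^*$ be the basic solution of $P(y,e)$. Then

$$g^{\mathsf T}(x-x^*)=q^{\mathsf T}\big((A_{ye})_Bx-b_y\big)=\sum_{i=1}^m q_i\,(y_i(t)-y_i)\,(\Delta_Bx+\beta)_i\ \ge 0 .$$

Indeed, the terms with $i\in K$ vanish, and for the others $q_i(y_i(t)-y_i)=q_iy_i(t)+|q_i|\ge0$. The targets $g=e_l$ give positive lower bounds on all $x_l$, and $g=-e$ gives an upper bound on their sum. Thus all nonnegative solutions of (6), for all $t$, lie in one compact subset of the open positive orthant.

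Let $S$ be the set of $t\in[0,1]$ for which (6) has a nonnegative solution. It contains $0$, and it is closed by compactness. For $t\in S$ the matrix of (6) is nonsingular. Otherwise there would be a line of solutions through a nonnegative point, and this line would contain a nonnegative point with a zero component. As the matrix is nonsingular and the solution positive, $S$ is also open in $[0,1]$.

Hence $1\in S$, so $(A_{y'e})_B$ is nonsingular and its basic solution is positive. Since $y'$ was arbitrary, Proposition 1 proves (i).

(ii) By (i), $p$ is a continuous function on the box (2). Consider data for which

$$\sigma_ip_i\ge0\qquad(i\in J). \tag{7}$$

Choose $w$ with $w_ip_i\ge0$ for $i\in K$, and put $y=y^w$. Every nonexact row satisfies $y_ip_i=|p_i|$, so $p^{\mathsf T}T_y\Delta=|p|^{\mathsf T}\Delta$. Take a column walk for $w$ with target $a$, and let $p^*$ and $r^*_j$ belong to its last problem $P(y,z)$. By (5), $a=A_B^0d+T_y\Delta_B|d|$, whence

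$$\begin{aligned}
p^{\mathsf T}a&=p^{\mathsf T}A_B^0d+|p|^{\mathsf T}\Delta_B|d|\ \ge\ p^{\mathsf T}A_Bd=c_B^{\mathsf T}d\\
&\ge(c_B^0)^{\mathsf T}d-\gamma_B^{\mathsf T}|d|=(c_z)_B^{\mathsf T}d=(p^*)^{\mathsf T}a.
\end{aligned} \tag{8}$$

For $a=\sigma_ie_i$ this gives $\sigma_ip_i\ge\sigma_ip_i^*>0$. So whenever (7) holds, it holds strictly. The data satisfying (7) therefore form a closed and open subset of the box. This subset contains $P(e,e)$, so it is the whole box.

We may now apply (8) to arbitrary data, with $a=A_j^0-T_y\Delta_j$:

$$r_j\ge p^{\mathsf T}A_j^0-|p|^{\mathsf T}\Delta_j-c_j^0-\gamma_j=p^{\mathsf T}a-(c_z)_j\ge(p^*)^{\mathsf T}a-(c_z)_j=r_j^* .$$

Since $P(y,z)$ is good, $r_j^*\ge0$ $[>0]$. This proves (ii).

(iii) A row enters $K$ only if $p_i$ vanishes in a good problem (3) or has opposite signs in two of them. Thus $|K|\le k$, and $|K|$ increases from round to round. A round has at most $2^{|K|}(m+n+1)$ walks, so there are at most $(2^{k+1}-1)(m+n+1)$ walks in all. Each visits at most $m+1$ problems; the final resetting in a row walk occurs only if there is an exact row, and then $|J|<m$. Adding $P(e,e)$ gives the asserted count.

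A walk begins with one matrix inversion. Each step changes one row or column of the basis matrix, so a rank-one update finds the new inverse, or detects singularity, in $O(m^2)$ operations. An examination takes $O(mn)$ operations. A walk therefore costs $O(m^2n)$, and the total is $O(2^km^2n^2)$.

Finally, for strong stability, a nonbasic slack $A_j^0=\omega e_i$ has $r_j=\omega p_i>0$ in every good problem. Hence each row with a slack is passive or signed, and only uncertain equations contribute to $k$. □

Without uniqueness, an inequality constraint can contribute to $k$, because its dual variable may vanish. The next theorem removes this contribution and also takes advantage of fixed signs in the simplex tableau.

If all $A_B$ in (2) are nonsingular, let $k^*$ be the number of uncertain equations $i$ for which $p_i$ takes both positive and negative values on (2). For $j>m$, let $k_j$ be the number of components of $A_B^{-1}A_j$ that take both positive and negative values. Put

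$$\kappa=\max_{j>m}\min\{k^*,k_j\}.$$

If some $A_B$ is singular, or if $n=m$, put $\kappa=0$.

**Theorem 2.** *For rational data of total length $L$,* [*strong*] *$B$-stability can be decided in time $2^\kappa\operatorname{poly}(L)$. In particular, the time is polynomial if there are $O(\log L)$ uncertain equations.*

**Comment.** The nondegeneracy required in the Definition is essential here. For a square interval matrix, take the constraints $Ax\le0$, $x\ge0$ and a zero objective. The columns of $A$ form a degenerate optimal basis for all data exactly when all $A$ are nonsingular, and deciding this is co-NP-hard [7].

**Proof.** By the Oettli–Prager theorem, the nonnegative solutions of all the systems $A_Bx=b$ form the polyhedron

$$X=\{x\ge0;\ |A_B^0x-b^0|\le\Delta_Bx+\beta\}.$$

All $A_B$ are nonsingular with $A_B^{-1}b>0$ if and only if $X$ is nonempty, bounded and contained in the open positive orthant (cf. [3]). Necessity follows from continuity and compactness. For sufficiency, consider the pairs $(A_B,b)$ admitting a nonnegative solution. By the argument used for $S$ in (i), their matrices are nonsingular, and they form a nonempty closed and open subset of their box, hence all of it.

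The condition on $X$ is checked in polynomial time by linear programming. If it fails, the family is not stable. If it holds, it remains to decide for each $j>m$ whether

$$c_B^{\mathsf T}A_B^{-1}A_j\ge c_j^0+\gamma_j\qquad[\,>c_j^0+\gamma_j\,]$$

for all data. Apply Proposition 3 both to $(M,v,u)=(A_B,A_j,c_B)$ and to $(M,v,u)=(A_B^{\mathsf T},c_B,A_j)$, alternating the steps of the two runs until one stops.

The first run has at most $k_j$ critical indices. In the second, a critical index is a nonexact row $i$ for which $p_i$ takes both signs. If the run finds such a row with a slack, then the slack is nonbasic and its reduced cost $\omega p_i$ is negative for some data, so we stop and report instability. There are at most $k^*$ other critical indices. Column $j$ thus takes time $2^{\min\{k^*,k_j\}}\operatorname{poly}(L)$. □

It remains to see how far these results can be improved. A *position* is a triple $(\Phi,\varphi,\psi)$ with entries in $[-1,1]$. It selects the data $A^0+\Phi\circ\Delta$, $b^0+\varphi\circ\beta$, $c^0+\psi\circ\gamma$, where $\circ$ is the entrywise product. The problems (3) correspond to $2^{2m}$ positions that do not depend on the data.

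The strong exponential time hypothesis (SETH, see [2]) states that for every $\varepsilon\in(0,1)$ there is a $q$ such that satisfiability of $q$-CNF formulas in $N$ variables cannot be decided in time $(2-\varepsilon)^N\operatorname{poly}(N)$.

**Theorem 3.** (a) *Let $n>m$, and let $\Pi$ be a finite set of positions such that every $m\times n$ family whose problems at these positions are good is* [*strongly*] *$B$-stable. Then $|\Pi|\ge2^{2m}$. This remains true if only families with $k=0$ are considered.*

(b) *Let $k_0$ be the number of nonzero rows of $\Delta$, so that $k,\kappa\le k_0$. Under SETH, there is no $\varepsilon\in(0,1)$ for which* [*strong*] *$B$-stability with rational data is decidable in time $(2-\varepsilon)^{k_0}\operatorname{poly}(L)$.*

**Proof.** Denote identity matrices by $E$. In both constructions, data for which no range is given have radius zero.

(a) Fix $y,z\in Y$ and put $j=m+1$. Take $A_B=E$, $b=e$, $|c_B-2y|\le e$ and $|A_j+2z|\le e$. Any further columns are zero and have cost $-1$. Since $p=c_B$, all rows are signed and $k=0$. At a given position,

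$$c_B^{\mathsf T}A_j=\sum_{i=1}^m(2y_i+\psi_i)(-2z_i+\Phi_{ij}).$$

The derivatives of this sum with respect to $\Phi_{ij}$ and $\psi_i$ have the constant signs $y_i$ and $-z_i$. Its minimum $\mu$ is therefore attained exactly when $\Phi_j=-y$ and $\psi_B=z$.

Put $c_j=\mu+\varepsilon$ with $\varepsilon>0$, so that the family is not $B$-stable. If no position in $\Pi$ has $\Phi_j=-y$ and $\psi_B=z$, then for small $\varepsilon$ all tested problems have positive reduced costs and are good, a contradiction. Different pairs $(y,z)$ thus require different positions.

(b) Take a $q$-CNF formula with $N$ variables and $C$ clauses. For each clause, with variable set $V$, and each assignment $\zeta\in\{-1,1\}^V$ satisfying it, form the affine function

$$\sum_{v\in V}\zeta_va_v-|V|+1 .$$

At $a\in\{-1,1\}^N$ it equals $1$ if $a$ extends $\zeta$, and is negative otherwise. Write these at most $2^qC$ functions as the components of $Ga+h$. The function

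$$F(a)=\sum_l\max\{0,(Ga+h)_l\}$$

is convex, and at a vertex of $[-1,1]^N$ it counts the satisfied clauses. Its maximum on this cube is $C$ if the formula is satisfiable, and at most $C-1$ otherwise.

Take $n=m+1$ and

$$A_B=\begin{pmatrix}E&0\\-G&E\end{pmatrix},\qquad b=A_Be,\qquad A_n=\begin{pmatrix}a\\h\end{pmatrix},\quad |a|\le e .$$

The first $N$ basic costs are zero, the other basic costs range over $[-1,0]$, and $c_n=\frac12-C$. Then $x=e$, $k_0=N$, and $A_B^{-1}A_n$ consists of $a$ followed by $Ga+h$. For fixed $a$, the least value of $r_n$ is $C-\frac12-F(a)$.

The family is therefore strongly $B$-stable if the formula is unsatisfiable, and not $B$-stable otherwise. For fixed $q$ the construction is polynomial. An algorithm with the stated running time would thus decide $q$-CNF satisfiability in time $(2-\varepsilon)^N\operatorname{poly}(N)$ for every $q$, contrary to SETH. □
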